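\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\always}{\mathbf{G}}
\newcommand{\nxt}{\mathbf{X}}
\newcommand{\var}{\mathcal{V}}
\DeclareMathOperator{\wt}{wt}

\begin{document}
\mainmatter
\title{A Direct Proof of Strict Monotonicity of Dimension for Strongly Connected Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hausdorff dimension has been proposed as a measure of how weak a GR(1) formula is. The main guarantee for this measure, due to Cavezza, Alrajeh and Gy\"orgy, says that if a satisfiable invariant strictly implies a strongly connected invariant, then its language has strictly smaller dimension. Their proof passes from dimension to entropy, from entropy to the spectral radius of an automaton, and from there to Perron--Frobenius theory. We prove the same theorem in about a page, starting from the definition of dimension and using no automata, matrices, entropy or compactness. The proof inserts, at random positions, loops that only the weaker invariant allows. Deleting these loops turns a cover of the larger language into a cover of the smaller one, and a one-line expectation shows that the exponent drops.
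\end{abstract}

\section{Introduction}

An unrealizable specification is often repaired by adding assumptions on the environment, and one would like these assumptions to exclude as few behaviours as possible. Implication orders the candidates only partially. For this reason Cavezza, Alrajeh and Gy\"orgy~\cite{CAG} rank formulae in the GR(1) fragment of linear temporal logic by a measure based on the Hausdorff dimension of their $\omega$-languages.

Such a ranking ought to keep the distinctions that implication already makes. This can fail: $\always p$ is strictly stronger than $\always(p\rightarrow\nxt p)$, yet over the single variable $p$ both languages have dimension zero \cite[Example~2]{CAG}. The main theorem of~\cite{CAG} rules out such ties between satisfiable invariants when the weaker one is \emph{strongly connected}, that is, when every finite behaviour can be continued back to the starting situation.

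We give a direct proof of that theorem. It is modelled on the easiest case. If $\Gamma$ is a non-empty set of symbols in an alphabet of size $r$, then $r^{\dim\Gamma^\omega}$ is the size of $\Gamma$, so one additional symbol raises $r^{\dim}$ by one. We show that, when words are read in blocks of a suitable length $N$, the language $L$ of the weaker invariant always offers one block more than the language $K$ of the stronger one. This block is a loop that leaves $K$ and returns to the point where it began. The outcome is the inequality
\[
 r^{N\dim L}\ \ge\ r^{N\dim K}+1 .
\]
Beyond the definitions, the proof needs only coin tossing and linearity of expectation.

Sec.~\ref{sec:related} discusses earlier proofs and the origin of the ideas we use. Sec.~\ref{sec:prelim} fixes notation, and Sec.~\ref{sec:problem} states the theorem. The proof is in Sec.~\ref{sec:proof}. Sec.~\ref{sec:eval} compares it with the earlier ones, and Sec.~\ref{sec:conclusion} concludes.

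\section{Related Work}
\label{sec:related}

The proof in \cite[Appendix~C]{CAG} builds an automaton for each invariant and shows that one is a proper subgraph of the other. It then quotes the strict monotonicity of the spectral radius for irreducible nonnegative matrices~\cite{BP}. Results of Merzenich and Staiger~\cite{MS} convert spectral radius into entropy and entropy into dimension. For closed shift-invariant sets, the equality of entropy and dimension goes back to Furstenberg~\cite{Furstenberg}.

The entropy form of the theorem is classical in symbolic dynamics: a proper subshift of an irreducible sofic shift has smaller entropy \cite[Corollary~4.4.9]{LM}. Ceccherini-Silberstein, Mach\`i and Scarabotti~\cite{CMS} prove the corresponding statement for regular languages by an elementary count adapted from Gromov~\cite{Gromov}, with no Perron--Frobenius theory. Huss, Sava and Woess~\cite{HSW} extend it to a class of infinite graphs by means of Markov chains and a positive eigenfunction. These results concern growth rates, so a separate theorem is needed to obtain a statement about Hausdorff dimension.

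Both ideas in our proof have precedents. Gaining exponential growth by inserting a recognizable piece in many places is familiar from pattern theorems, starting with Kesten's~\cite{Kesten}. It is also a standard method for proving growth tightness of groups; see Sambusetti~\cite{Sambusetti} and Arzhantseva, Cashen and Tao \cite[Sec.~5]{ACT}. Averaging a cover over a family of slices is the method behind Marstrand's inequality for the dimension of a product~\cite{Marstrand}. Our contribution is to combine the two using loops of a common length, which makes the averaging an exact identity and leaves no asymptotic estimate to be done. We do not know of an earlier proof of this form.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Languages.}
Let $\var$ be a finite non-empty set of Boolean variables, let $\Sigma=2^{\var}$, and let $r=\#\Sigma$. An \emph{$\omega$-language} is a set $L\subseteq\Sigma^\omega$ of infinite words. We write $A(L)$ for the set of finite prefixes of its words, and $A_n(L)$ for those of length $n$. For a finite word $w$, put $S_w(L)=\{x\in\Sigma^\omega\mid wx\in L\}$. The \emph{pairs} of a finite or infinite word $x_1x_2\cdots$ are its two-symbol factors $x_ix_{i+1}$.

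\begin{definition}[Strong connectedness \cite{CAG,MS}]
\label{def:sc}
We call $L$ \emph{strongly connected} if each $w\in A(L)$ is a prefix of some finite word $u$ with $S_u(L)=L$.
\end{definition}

\noindent
\textbf{Invariants.}
An \emph{invariant} is a formula $\phi=\always B$, where $B$ is a Boolean expression in the variables $p\in\var$ and their next-step values $\nxt p$. Its language $L=L(\phi)$ consists of the $\omega$-words whose pairs all satisfy $B$. Every suffix of a word of $L$ is again in $L$, and every member of $A_2(L)$ satisfies $B$. Hence, for $x\in\Sigma^\omega$,
\begin{equation}
\label{eq:pairs}
 x\in L \quad\Longleftrightarrow\quad \text{all pairs of $x$ belong to $A_2(L)$}.
\end{equation}

\noindent
\textbf{Hausdorff Dimension.}
A set $V$ of finite words is a \emph{cover} of $L$ if every word of $L$ has a prefix in $V$. For a real number $\alpha$, its \emph{$\alpha$-weight} is
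\[
 \wt_\alpha(V)=\sum_{v\in V}r^{-\alpha|v|}.
\]
For $\alpha\ge0$, let $m_\alpha(L)$ be the limit, as $n\to\infty$, of the infimum of $\wt_\alpha(V)$ over covers whose words have length at least $n$. The \emph{Hausdorff dimension} $\dim L\ge0$ is the threshold below which $m_\alpha(L)=\infty$ and above which $m_\alpha(L)=0$. We use this definition in the following two directions.
\begin{enumerate}
\item[(a)] If $\alpha>\dim L$, then $L$ has covers of arbitrarily small $\alpha$-weight.
\item[(b)] If $\beta$ is real and $K\ne\varnothing$ has covers of arbitrarily small $\beta$-weight, then $\dim K\le\beta$.
\end{enumerate}
In (b) the conditions on sign and length hold automatically. A cover of $K$ of weight less than $\varepsilon<1$ is non-empty, and each of its words has $r^{-\beta|v|}<\varepsilon$. This forces $\beta>0$ and $|v|>\beta^{-1}\log_r(1/\varepsilon)$, so $m_\beta(K)=0$.

\section{Problem Statement}
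\label{sec:problem}

Our goal is the following statement, which is Theorem~2 of~\cite{CAG}.

\begin{theorem}
\label{thm:main}
Let $\phi_1$ and $\phi_2$ be invariants with non-empty languages. Suppose that $\phi_1$ implies $\phi_2$, that the converse implication fails, and that $L(\phi_2)$ is strongly connected. Then $\dim L(\phi_1)<\dim L(\phi_2)$.
\end{theorem}

From now on we assume these hypotheses and write $K=L(\phi_1)$ and $L=L(\phi_2)$. Thus $\varnothing\ne K\subsetneq L$, and \eqref{eq:pairs} holds for both languages.

\section{Dimension of Strongly Connected Invariants}
\label{sec:proof}

We first find the loops (Sec.~\ref{sec:detours}) and then use them to transfer covers from $L$ to $K$ (Sec.~\ref{sec:covers}).

\subsection{Detours}
\label{sec:detours}

Call a finite word \emph{foreign} if it has a pair outside $A_2(K)$. By \eqref{eq:pairs}, no word of $K$ has a foreign factor.

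\begin{lemma}
\label{lem:detours}
There is an $N\ge1$ with the following property. For each symbol $a$ occurring in a word of $K$, there is a foreign word $d_a$ of length $N$, beginning with $a$, such that all pairs of $d_a\,a$ belong to $A_2(L)$.
\end{lemma}

\begin{proof}
By strong connectedness, each $w\in A_2(L)$ extends to a word $u_w$ with $u_wL\subseteq L$. Let $c$ be the concatenation of all the $u_w$. Then $ccL\subseteq L$, so all pairs of $cc$, and hence of $c^\omega$, belong to $A_2(L)$. Every member of $A_2(L)$ occurs in $c$. So $c$ contains every symbol that occurs in a word of $K$. It is also foreign, since otherwise \eqref{eq:pairs} would give $L\subseteq K$.

Put $N=2|c|$, and let $d_a$ be a factor of $c^\omega$ of length $N$ that begins with $a$. It contains a whole copy of $c$, so it is foreign. By periodicity it is followed in $c^\omega$ by $a$. \qed
\end{proof}

We call $d_a$ the \emph{detour} at $a$. It can be inserted any number of times in front of an occurrence of $a$ without leaving $L$.

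\begin{example}
Let $\var=\{p\}$, and write $1$ and $0$ for the symbols in which $p$ is true and false. Take $\phi_1=\always(p\leftrightarrow\nxt\lnot p)$ and $\phi_2=\always(p\rightarrow\nxt\lnot p)$. Then $K$ consists of the two alternating words, and $L$ of the words without $11$. The lemma holds with $N=3$, $d_0=000$ and $d_1=100$. Inserting detours into $010\;101\;010\cdots$ so that they become blocks $2$, $3$ and $5$ gives
\[
 010\;\underline{100}\;\underline{100}\;101\;\underline{000}\;010\cdots\ \in L .
\]
The inserted blocks are exactly those that contain $00$. \qed
\end{example}

\subsection{Transferring Covers}
\label{sec:covers}

\begin{proof}[of Theorem~\ref{thm:main}]
Take $N$ from Lemma~\ref{lem:detours}, and read all words in consecutive blocks of length $N$. Fix $\alpha>\dim L$. Put $t=r^{-\alpha N}\in(0,1)$, and define the real number $\beta$ by
\[
 r^{\beta N}=r^{\alpha N}-1, \qquad\text{that is,}\qquad r^{-\beta N}=\frac{t}{1-t}.
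\]
We shall show that $\dim K\le\beta$.

Let $\varepsilon>0$. By (a), $L$ has a cover $V$ with $\wt_\alpha(V)<\varepsilon$. We can take its words to consist of whole blocks, because dropping incomplete final blocks from a cover leaves a cover and multiplies the weight by at most the constant $r^{\alpha N}$. For $v\in V$, let $\bar v$ be $v$ with its foreign blocks deleted. Say that a word $v$ of $n$ blocks \emph{fits} a set $R\subseteq\{1,2,\dots\}$ if the set of positions of its foreign blocks is $R\cap\{1,\dots,n\}$. Put
\[
 V_R=\{\bar v\mid v\in V,\ v\text{ fits }R\}.
\]

\emph{Every $V_R$ covers $K$.}
Given $x\in K$, write an $\omega$-word $y$ block by block. At a position $i\notin R$, copy the first block of $x$ not yet copied. At a position $i\in R$, write $d_a$, where $a$ is the first symbol of $x$ not yet copied. In both cases the new block begins with the first symbol of $x$ not yet copied. So each pair of $y$ is a pair of $x$ or of some $d_a\,a$, and $y\in L$ by \eqref{eq:pairs}. Hence $y$ has a prefix $v\in V$. The foreign blocks of $y$ are exactly those at positions in $R$. Therefore $v$ fits $R$, and $\bar v$ is a prefix of $x$.

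\emph{Some $V_R$ has $\beta$-weight less than $\varepsilon$.}
Put each positive integer in $R$ independently with probability $t$. If $v\in V$ has $n$ blocks and $\bar v$ has $k$, then
\begin{equation}
\label{eq:key}
 \Pr[v\text{ fits }R]\cdot r^{-\beta|\bar v|}
 \;=\;t^{\,n-k}(1-t)^k\Bigl(\frac{t}{1-t}\Bigr)^{k}
 \;=\;t^{\,n}\;=\;r^{-\alpha|v|}.
\end{equation}
Summing these nonnegative terms over $v\in V$ gives $\mathbb{E}[\wt_\beta(V_R)]\le\wt_\alpha(V)<\varepsilon$. So $\wt_\beta(V_R)<\varepsilon$ for some $R$.

Since $\varepsilon$ was arbitrary, (b) gives $\dim K\le\beta$, that is, $r^{N\dim K}+1\le r^{N\alpha}$. Letting $\alpha$ decrease to $\dim L$, we obtain
\begin{equation}
\label{eq:gap}
 r^{N\dim K}+1\ \le\ r^{N\dim L},
\end{equation}
and in particular $\dim K<\dim L$. \qed
\end{proof}

\begin{remark}
The argument of~\cite{CAG} also applies under the weaker hypothesis that the directed graph with vertices $A_1(L)$ and edges $A_2(L)$ is strongly connected. So does ours. Definition~\ref{def:sc} was used only to produce $c$, and one can instead read $c$ off a closed walk through all the edges. Periodic graphs need no separate treatment. \qed
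\end{remark}

\section{Evaluation}
\label{sec:eval}

We compare the proof with the earlier ones in two settings: when everything is proved from the definitions, and when the equality of dimension and entropy is taken as known. Here the \emph{entropy} of $L$ is $H(L)=\limsup_n\frac1n\log_r\#A_n(L)$. Nothing in this section is needed for Theorem~\ref{thm:main}.

\vspace{5pt}
\noindent
\textbf{Starting from the definitions.}
Each earlier route in Sec.~\ref{sec:related} has two parts. The first is the inequality $\dim L\ge H(L)$, a lower bound on the weight of all covers, which is usually proved by compactness or by constructing a measure on $L$. The second is $H(K)<H(L)$. For this, the matrix proofs express entropy through adjacency matrices and then prove a strict comparison, either with Perron eigenvectors or by reducing to a primitive matrix and comparing high powers entry by entry. The Gromov-style proof shows, by induction on the number of windows, that avoiding a forbidden word in one more window removes a fixed fraction of the remaining words.

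The proof above shares with these arguments only the choice of walks through a forbidden pair, made in Lemma~\ref{lem:detours}. Both parts just described are replaced by the insertion step and the identity \eqref{eq:key}. This is possible because the two dimensions are compared with each other and neither is ever computed.

\vspace{5pt}
\noindent
\textbf{Starting from entropy.}
Suppose that one grants, as~\cite{CAG} does, that $\dim=H$ for non-empty languages of invariants~\cite{Furstenberg,MS}. Then covers and coins can be dropped, and our argument reduces to the binomial theorem.

Choose $w\in A_{kN}(K)$ and a set $R\subseteq\{1,\dots,n\}$ of size $n-k$. Extend $w$ to a word of $K$, insert detours at the positions in $R$, and keep the first $n$ blocks. The result lies in $A_{nN}(L)$ and determines both $R$ and $w$. Also, cutting words into pieces of length $m\ge1$ gives $\#A_j(K)\le(\#A_m(K))^{\lceil j/m\rceil}$. Hence $\#A_m(K)\ge r^{mH(K)}$, which holds for $m=0$ as well. Therefore
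\[
 \#A_{nN}(L)\ \ge\ \sum_{k=0}^{n}\binom nk\,\#A_{kN}(K)\ \ge\ \bigl(1+r^{NH(K)}\bigr)^n ,
\]
and taking $n$-th roots gives \eqref{eq:gap} with $H$ in place of $\dim$. In this setting, too, no matrix comparison or induction over windows is needed.

\section{Conclusion}
\label{sec:conclusion}

We have shown from the definitions that a strongly connected invariant has larger Hausdorff dimension than every satisfiable invariant that strictly implies it. Strong connectedness supplies detours of one common length, and these act as one additional symbol in the alphabet of blocks. The argument also gives the explicit gap \eqref{eq:gap}. We have not tried to optimize $N$, and the gap can be far from the true difference. For computing the dimensions themselves, the eigenvalue method of~\cite{CAG,MS} remains the appropriate tool.

\end{document}
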